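\documentclass[a4paper,12pt,reqno]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=31.4mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newproof{proof}{Proof}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\p}{\mathop{\mathbf P}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Market Share Indicates Quality\\ When Rational Customers Can See It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ban and Linial showed that market share indicates quality under assumptions
that forbid customers to avoid a product because it is popular. Bayesian
customers sometimes do just that. We show that they support the inference
nonetheless. Suppose that customers buy one unit at a time, see the current
sales figures, and choose a product of highest expected quality. Then, for any
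number of products, any prior and any further information, the news that one
product outsells another implies that its expected quality is at least as
high, and the expected quality of the best-seller never decreases. If the best
product is ahead in quality by a fixed margin, and the value of private
information obeys a polynomial lower bound, the best-seller is the best product
except with polynomially small probability. For two products of equal prior
mean quality, the inference survives arbitrary tastes, elitism and prices,
provided that, given the figures, these are independent of quality and of the
customer's information. Finally, let the figures lag by fewer than $D$ sales.
After $t$ sales, relying on leads much larger than $D$ (for two products) or
$\sqrt{Dt}$ (for any number) is on average at least as good as a random choice,
up to a vanishing error. Both scales are exact, the second already for three
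products.
\end{abstract}

\maketitle

\section{Introduction}

A shopper who picks a book off the best-seller list is trusting the people who
bought it before her. Many of them were trusting the same list. It is natural
to worry that a list which feeds on itself in this way ends up saying nothing
about quality, or says the wrong thing. In this paper we show that when the
shoppers are rational, their being able to see the figures is what guarantees
that the figures point the right way.

The question of how little must be assumed about customers for market share to
indicate quality was posed by Ban and Linial \cite{BL}. Their answer is
behavioral. Customers should be {\em monotone}, never responding adversely to a
good experience, and {\em weakly herding}, never responding adversely to a
product's popularity. If also the products are a priori interchangeable, the one
with the larger share is the more likely to be better. When customers compare
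the shares of rival products, the result is proved for two products only. Ban
and Linial leave open the cases of three or more such products, of {\em elitist}
customers who dislike what is popular, and of variable prices.

These assumptions leave out the standard customer of the herding literature
(Banerjee \cite{Banerjee}, Bikhchandani et al.\ \cite{BHW}, Smith and
S{\o}rensen \cite{SS}), who applies Bayes' rule and buys what then seems best.
Callander and H\"orner \cite{CH} discovered that a Bayesian who sees how many
chose each product, but not in what order, may do best to follow the {\em
minority}. For a small instance, let an uninformed customer pick one of two
products at random, let a second copy her, and let a third know the truth. A
score of two to one then proves that the trailing product is the better one, and
a fourth customer will buy it. Denrell and Liu \cite{DL} find a related dip of
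quality with popularity in models of reinforcement. So rational customers need
not be weakly herding, and in general their strategies have no usable
description.

We do not try to describe them. Our customers buy one unit each, and may know
anything at all besides the sales figures: their own past experiences, reviews,
word of mouth, or signals that are correlated across customers. Since customers
in \cite{BL} decide on each product separately, and need not optimize, our
theorems neither contain theirs nor follow from them.

\subsection{Any Number of Products}

Our main result, Theorem \ref{main}, is that in such a market the inference from
share to expected quality is valid at every date, for every pair of products. No
symmetry between products is required. Moreover the expected quality of the
best-seller, and of the top $r$ products for every $r$, never falls from one
sale to the next. With $m$ products, the best-seller after $mt$ sales is at
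least as good as the average of the first $t$ purchases.

The reason is simple. One product can pass another only by being bought. The
customer who makes that purchase sees the figures, and so has already
conditioned on the fact that her purchase changes the ranking. She prefers the
product that is moving up. The importance of conditioning on being pivotal is
familiar from voting theory (Austen-Smith and Banks \cite{AB}, Dekel and
Piccione \cite{DP}), and Alpern and Chen \cite{AC} study the reliability of
sequential juries who hear all earlier votes. Our argument is also a relative of
the {\em improvement principle} of Banerjee and Fudenberg \cite{BF}, Smith and
S{\o}rensen \cite{SS2} and Acemoglu et al.\ \cite{ADLO}, by which a customer
does at least as well as a predecessor she could have copied. We apply it to an
imaginary outsider who chooses by a fixed rule from the figures alone. Every
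rule in a large class improves with time, and most of our proofs come down to
choosing the rule well.

One such choice gives a speed of learning (Theorem \ref{speed}). For signals
with polynomial tails, Lobel et al.\ \cite{LADO} showed that errors decay
polynomially when each customer sees her immediate predecessor, and
logarithmically when she sees a random one. Rates under observation of the full
history were studied by Hann-Caruthers et al.\ \cite{HMT} and by Rosenberg and
Vieille \cite{RV}. Sales figures let a customer imitate a random predecessor but
hide the recent ones, so the imitation argument yields only the logarithmic
rate. We prove a polynomial rate, for any number of products, when the best
product is ahead by a fixed margin. Theorems \ref{main} and \ref{speed} together
give the three parts of Condorcet's jury theorem for a herding market: the
best-seller is at least as good as a lone customer's choice, it improves with
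the size of the market, and, with sufficiently informative signals, it is
eventually right.

\subsection{Elitism, Tastes and Prices}

With two products of equal prior mean quality, very little rationality is
needed. It is enough that no customer does worse than she would by buying the
product that the figures make look {\em worst} (Theorem \ref{two}). This admits
herding and elitism of any strength, and idiosyncratic tastes. It also admits
prices that depend in any way on the sales figures, and so every Markov
equilibrium, with the figures as state, of far-sighted sellers who have no
private knowledge of quality. Caminal and Vives \cite{CV} obtain informative
market shares in an equilibrium of a particular duopoly model, and Arieli et
al.\ \cite{AKS} characterize long-run learning under strategic pricing when the
full history is public. Our conclusion holds at every date and does not require
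solving for an equilibrium.

\subsection{Delayed Figures}

Published figures are usually somewhat out of date, and in \cite{BL} customers
act in simultaneous rounds. A customer then cannot tell whether she is pivotal,
and the exact results fail. We determine how large a lead must be to overcome a
delay of order $D$ (Theorems \ref{delay} and \ref{sharp}). With two products the
scale is $D$, however long the market has run. With three it is $\sqrt{Dt}$
after $t$ sales. The positive results extend to far-sighted repeat customers who
experiment.

\subsection{Organization of this paper}

Section \ref{model} sets up the model with current figures, and Section
\ref{mainsection} proves the main theorem and the rate of learning. Section
\ref{twosection} treats elitism, tastes and prices. Sections \ref{delaymodel}
and \ref{delaysection} contain the model and the theorems for delayed figures.
Section \ref{conclusion} discusses the limits of the results.

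\section{Basic Model, When the Figures Are Current}
\label{model}

There are $m \geq 2$ products. Their qualities $q = (q_1,\ldots,q_m) \in
[0,1]^m$ are drawn once from an arbitrary prior. At each date $t = 1,2,\ldots$ a
customer buys one unit of a product $a_t \in [m]$. A {\em market} is a joint
distribution of $q$ and $a_1,a_2,\ldots$. The {\em figures} after date $t$ are
\[
\omega(t) := e_{a_1} + \cdots + e_{a_t},
\]
where $e_i$ is the $i$'th unit vector. We write $|\omega| := \sum_i \omega_i$.

Customer $t$ has information $\mathcal F_t$, which includes $\omega(t-1)$ and
her own choice. She is {\em Bayesian} if $a_t$ maximizes $\E[q_i \mid \mathcal
F_t]$ over $i$. Ties may be broken in any way. The same person may return at many
dates, as long as she optimizes each purchase by itself. Averaging over
everything she knows except the figures gives
\begin{equation}
\label{rational}
g_{ik} := \E\bigl[(q_i - q_k)\one\{a_t = i\} \bigm| \omega(t-1)\bigr] \geq 0
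\qquad \text{for all } i,k \in [m].
\end{equation}
We call a market {\em rational} if \eqref{rational} holds at every date. This is
an obedience condition in the sense of Bergemann and Morris \cite{BM}, and it is
all that we use about Bayesian customers. Summing it over $i$,
\begin{equation}
\label{sumg}
\sum_{i} g_{ik} = \E[q_{a_t} - q_k \mid \omega(t-1)] \geq 0 .
\end{equation}

A {\em reading} of the figures is a map $\varphi$ from $\mathbb Z_{\geq 0}^m$ to
probability vectors on $[m]$ such that
\begin{equation}
\label{reading}
\varphi_k(\omega + e_i) \leq \varphi_k(\omega) \qquad \text{whenever } k \neq i.
\end{equation}
It describes an outsider who would pick product $k$ with probability
$\varphi_k(\omega)$, and whom a sale of one product never draws toward another.
The outsider takes no part in the market, and the customers themselves need not
obey \eqref{reading}. The {\em value} of the reading at date $t$ is
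$V_\varphi(t) := \E[q \cdot \varphi(\omega(t))]$.

Rank the products by $\omega(t)$, breaking ties uniformly at random. The first
one is the {\em best-seller}, and $B(t)$ denotes its expected quality.

\section{The Main Theorem for Any Number of Products}
\label{mainsection}

\begin{lemma}
\label{gain}
For every reading $\varphi$, writing $\omega$ for $\omega(t-1)$,
\begin{equation}
\label{identity}
V_\varphi(t) - V_\varphi(t-1) = \E \sum_{i \neq k}
\bigl[\varphi_k(\omega) - \varphi_k(\omega + e_i)\bigr] g_{ik} .
\end{equation}
In a rational market, therefore, $V_\varphi$ is non-decreasing.
\end{lemma}

\begin{proof}
The coordinates of $\varphi(\omega+e_i) - \varphi(\omega)$ sum to zero, so
\[
q \cdot \bigl[\varphi(\omega+e_i) - \varphi(\omega)\bigr] =
\sum_{k : k \neq i} \bigl[\varphi_k(\omega) - \varphi_k(\omega+e_i)\bigr](q_i - q_k).
\]
Multiply by $\one\{a_t = i\}$, sum over $i$, and take expectations, conditioning
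first on $\omega$. \qed
\end{proof}

\begin{theorem}
\label{main}
In every rational market:
\begin{enumerate}
\item For all products $i \neq k$ and every margin $x \geq 1$,
\[
\E\bigl[(q_i - q_k)\one\{\omega_i(t) - \omega_k(t) \geq x\}\bigr]
\]
is non-negative and non-decreasing in $t$. In particular, whenever the
conditioning event has positive probability,
\begin{equation}
\label{inference}
\E[q_i \mid \omega_i(t) > \omega_k(t)] \geq \E[q_k \mid \omega_i(t) > \omega_k(t)].
\end{equation}
\item For every $r \in [m]$, the expected total quality of the $r$ top-ranked
products is non-decreasing in $t$. In particular
$\max_i \E q_i \leq B(1) \leq B(2) \leq \cdots$.
\item For every $t \geq 1$,
\[
B\bigl(m(t-1)+1\bigr) \geq \frac1t \sum_{s=1}^t \E q_{a_s} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma \ref{gain} to three readings.

1. Let $\varphi(\omega) = e_i$ if $\omega_i - \omega_k \geq x$, and
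$\varphi(\omega) = e_k$ otherwise. This changes to $e_i$ only on a sale of $i$,
and to $e_k$ only on a sale of $k$, so it is a reading. The quantity in the
statement is $V_\varphi(t) - V_\varphi(0)$.

2. Let $r\varphi_k(\omega)$ be the probability that $k$ is among the top $r$.
Under any fixed tie-breaking order, a sale of another product cannot improve the
position of $k$. Averaging over orders gives \eqref{reading}. Also $B(1) = \E
q_{a_1} \geq \max_i \E q_i$ by \eqref{sumg}.

3. Let $\varphi(0)$ be uniform. For $\omega \neq 0$ let $\varphi(\omega) =
\omega/|\omega|$ if $\max_i \omega_i < t$, and let $\varphi(\omega)$ be uniform
on the products with the most sales otherwise. Each of the two formulas
satisfies \eqref{reading}. If a sale of $i$ is the first sale, or is the one
that raises $\max_k \omega_k$ to $t$, it changes $\varphi$ to $e_i$, which
satisfies \eqref{reading} as well. At $|\omega| = t$ we have $\varphi(\omega) =
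\omega/t$ in all cases, so $V_\varphi(t)$ is the right-hand side of the claim.
At $|\omega| = m(t-1)+1$ some product has at least $t$ sales, so the value at
that date is the left-hand side. \qed
\end{proof}

If quality has two levels, high and low, \eqref{inference} is equivalent to
\[
\p[q_i \geq q_k \mid \omega_i(t) > \omega_k(t)] \geq
\p[q_k \geq q_i \mid \omega_i(t) > \omega_k(t)],
\]
which is the form of the conclusion in \cite{BL}.

As there, we have conditioned on the order of the shares only. Particular
figures may still favor a trailing product, and a customer may have much better
information than the figures. The next result bounds what both advantages are
worth, in any rational market.

\begin{corollary}
\label{efficient}
In a rational market $B(t) \leq \E \max_i \E[q_i \mid \omega(t)] \leq \E
q_{a_{t+1}}$, and
\[
\sum_{t=1}^\infty \frac{\E q_{a_{t+1}} - B(t)}{t+1} \leq 1 + \ln m .
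\]
\end{corollary}

\begin{proof}
The first two inequalities follow from the definition of $B$ and from
\eqref{sumg}. Let $W(t) := \frac1t\sum_{s \leq t} \E q_{a_s}$. The terms $(\E
q_{a_{t+1}} - W(t))/(t+1) = W(t+1) - W(t)$ have partial sums at most $1$. By
Theorem \ref{main}, $W(t) - B(t) \leq B(mt) - B(t)$, and
\[
\sum_{t \geq 1} \frac{B(mt) - B(t)}{t+1} =
\sum_{s \geq 2} \bigl[B(s) - B(s-1)\bigr] \sum_{s/m \leq t < s} \frac1{t+1}
\leq \ln m ,
\]
since each inner sum is at most $\ln m$. \qed
\end{proof}

We turn to the question of how soon the best-seller is the best product. This
requires that customers know something that the figures do not reveal. Let $q^*
:= \max_i q_i$, and at date $t$ put
\[
\mu_i := \E[q_i \mid \omega(t-1)], \qquad
u := \E[q_{a_t} \mid \omega(t-1)], \qquad
\ell := \E[q^* \mid \omega(t-1)] - \max_i \mu_i .
\]
Thus $\ell$ is the loss that remains after the best use of the figures. For $0 <
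c \leq 1$ and $\alpha \geq 0$, we say that the customers are {\em
$(c,\alpha)$-informed} if at every date, almost surely,
\begin{equation}
\label{informed}
u \geq \max_i \mu_i + c\,\ell^{1+\alpha}.
\end{equation}
Bayesian customers who learn $q$ with probability $c$, independently of
everything else, satisfy this with $\alpha = 0$. Example \ref{tails} below shows
that it also holds for the usual signals with polynomial tails. Giving Bayesian
customers additional information does not invalidate it.

\begin{theorem}
\label{speed}
Consider a rational market with $(c,\alpha)$-informed customers, in which almost
surely one product exceeds all others in quality by at least $\Delta > 0$. Let
\[
\beta := \frac{c}{8m^2(1+\alpha)} \Bigl(\frac{\Delta}{2m}\Bigr)^{\alpha}.
\]
Then the best-seller at date $t$ fails to be the best product with probability
at most $(m/\Delta)\,t^{-\beta}$. Almost surely, all but $O(t^{1-\beta/2})$ of
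the first $t$ purchases are of the best product.
\end{theorem}

\begin{proof}
Let $\kappa := 1/(1+\alpha)$ and $n_i := \omega_i + 1$. We use the reading
\[
\varphi_i(\omega) := n_i^\kappa / N, \qquad N := \sum_k n_k^\kappa .
\]
This is a rule of the type that Smallwood and Conlisk \cite{SC} ascribe to
customers. The exponent is chosen so that the rare sales of an unpopular product
move the outsider by just enough.

Fix $\omega = \omega(t-1)$ and number the products so that $n_1 \geq n_2 \geq
\cdots$. Then $n_1 \leq t$ and $\varphi_1 \geq 1/m$. Let
\[
z := \varphi_2/\varphi_1 = (n_2/n_1)^\kappa, \qquad
\rho := \E[q^* \mid \omega] - \varphi \cdot \mu ,
\]
so that $\rho$ is the outsider's conditional loss. Let $\Gamma$ be the sum
inside the expectation in \eqref{identity}. We claim that
\begin{equation}
\label{claim}
\Gamma \geq \beta\rho/t .
\end{equation}

Put $d_i := (n_i+1)^\kappa - n_i^\kappa$. Then $\frac\kappa2 n_i^{\kappa-1} \leq
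d_i \leq 1$ and $N + d_i \leq 2m n_1^\kappa$. Hence for $k \neq i$
\[
\varphi_k(\omega) - \varphi_k(\omega+e_i) = \frac{\varphi_k d_i}{N + d_i}
\geq \frac{\kappa}{4mt}\,\varphi_k \Bigl(\frac{n_1}{n_i}\Bigr)^{1-\kappa}.
\]
The last factor is at least $1$ for every $i$. Since $1 - \kappa =
\alpha\kappa$, it is at least $z^{-\alpha}$ for $i \geq 2$. All $g_{ik}$ are
non-negative, and $\sum_i g_{ik} = u - \mu_k$ by \eqref{sumg}. Keeping all terms
of $\Gamma$, or only those with $k = 1$, we get respectively
\begin{align}
\label{first}
\Gamma &\geq \frac{\kappa}{4mt}\,(u - \varphi\cdot\mu)
\geq \frac{\kappa}{4mt}\,(\rho - \ell), \\
\label{second}
\Gamma &\geq \frac{\kappa}{4mt}\,\varphi_1 z^{-\alpha}(u - \mu_1)
\geq \frac{\kappa c}{4m^2t}\,\ell \Bigl(\frac{\ell}{z}\Bigr)^{\alpha},
\end{align}
where we used \eqref{informed}. If $\ell \leq \rho/2$, then \eqref{first} gives
\eqref{claim}. Suppose that $\ell > \rho/2$. Whatever $q$ is, one of products
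$1$ and $2$ is not the best, so $\rho \geq \Delta\varphi_2 \geq \Delta z/m$.
Therefore $\ell/z \geq \Delta/(2m)$, and \eqref{second} gives \eqref{claim}.

Let $R(t) := \E q^* - V_\varphi(t)$. Averaging \eqref{claim} gives $R(t) \leq (1
- \beta/t)R(t-1)$, and so
\[
R(t) \leq \exp\Bigl(-\beta\sum_{s \leq t} 1/s\Bigr) \leq t^{-\beta}.
\]
The outsider therefore picks an inferior product with probability at most
$t^{-\beta}/\Delta$. Every product with the most sales has $\varphi_k \geq 1/m$,
which proves the first assertion.

For the second, note that at date $t$, with product $1$ again the leader,
\[
\omega_k/t \leq \omega_k/\omega_1 \leq n_k/n_1 \leq (n_k/n_1)^\kappa \leq m\varphi_k .
\]
So the number $M(t)$ of inferior purchases has $\E M(t) \leq
(m/\Delta)t^{1-\beta}$. By Markov's inequality and the Borel--Cantelli lemma,
almost surely $M(t) \leq t^{1-\beta/2}$ for all large powers of two $t$. As $M$
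is non-decreasing, the assertion follows. \qed
\end{proof}

The exponent is not optimized, but the polynomial form of the bound cannot be
improved in general.

\begin{example}
\label{tails}
Let $q$ be $(1,0)$ or $(0,1)$ with equal probabilities. Each Bayesian customer
sees the figures and a conditionally independent signal. Let $b$ be the
probability of $q = (1,0)$ given her signal alone. Relative to its unconditional
law, $b$ has density $2b$ in the first state and $2(1-b)$ in the second. If the
figures give the second state probability $\ell \leq 1/2$, she buys product $2$
when $b < \ell$, and $u - \max_i \mu_i = 2\E(\ell - b)^+ \geq \ell\,\p[b \leq
\ell/2]$. So \eqref{informed} holds whenever $\p[b \leq x]$ and $\p[b \geq 1-x]$
are at least a constant times $x^\alpha$.

If $b$ is uniform on $[0,1]$, we may take $c = \alpha = 1$. A purchase of
product $1$ then multiplies the odds of the second state by
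$(1-\ell)^2/(1-\ell^2)$, and by induction $\ell = 1/(2s+2)$ at the figures
$(s,0)$. So the first $t$ customers all buy the worse product with probability
$\prod_{s<t}\bigl(\frac{2s+1}{2s+2}\bigr)^2 \geq \frac1{4t}$.
\end{example}

\section{Theorem with Elitism, Tastes and Prices}
\label{twosection}

In this section $m = 2$ and $\theta := q_1 - q_2$. We replace \eqref{rational}
by a much weaker condition. A market is {\em non-perverse} if at every date
\begin{equation}
\label{nonperverse}
\E[q_{a_t} \mid \omega(t-1)] \geq \min_i \E[q_i \mid \omega(t-1)] .
\end{equation}
A customer who chooses by the figures alone satisfies this, whatever rule she
follows. To violate it she must have information about quality and act against
it.

\begin{theorem}
\label{two}
Let $m = 2$ and $\E q_1 = \E q_2$.
\begin{enumerate}
\item In a non-perverse market,
\begin{equation}
\label{dominance}
\E\bigl[\theta\,\one\{\omega_1(t) \geq x\}\bigr] \geq 0 \qquad
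\text{for all } t \text{ and all integers } x.
\end{equation}
In particular \eqref{inference} holds at every date.
\item Conversely, fix $t$. Every joint law of $q$ and $\omega_1(t) \in
\{0,\ldots,t\}$ that satisfies \eqref{dominance} for all $x$ arises in a market
of Bayesian customers.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $U_t(x)$ be the left-hand side of \eqref{dominance}. Since $\E\theta =
0$, we have $U_0 \equiv 0$. With $A := \{\omega_1(t-1) = x-1\}$, we can compute
$U_t(x)$ in two ways:
\begin{align*}
U_t(x) &= U_{t-1}(x) + \E[\theta\,\one_A \one\{a_t = 1\}]
= U_{t-1}(x) + \E[(q_{a_t} - q_2)\one_A], \\
U_t(x) &= U_{t-1}(x-1) - \E[\theta\,\one_A \one\{a_t = 2\}]
= U_{t-1}(x-1) + \E[(q_{a_t} - q_1)\one_A].
\end{align*}
The event $A$ specifies the figures $\omega(t-1)$, so by \eqref{nonperverse} at
least one of the two final expectations is non-negative. Hence $U_t(x) \geq
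\min\{U_{t-1}(x), U_{t-1}(x-1)\}$, and \eqref{dominance} follows by induction.
Taking $x = \lfloor t/2 \rfloor + 1$ gives \eqref{inference} for $i = 1$, $k =
2$. The hypotheses are symmetric in the products.

2. Let $(q,X)$ have the given law, and put $\nu_\pm(x) := \E[\theta^\pm \one\{X
= x\}]$, where $\theta^\pm$ are the positive and negative parts of $\theta$.
These two measures have the same mass, and by \eqref{dominance} $\nu_+$
stochastically dominates $\nu_-$. So there is a measure $\gamma$ on pairs
$(x,y)$ with $x \geq y$ whose marginals are $\nu_+$ and $\nu_-$. Draw a pair as
follows. If $\theta > 0$, set $x = X$ and draw $y$ in proportion to
$\gamma(X,\cdot)$. If $\theta < 0$, set $y = X$ and draw $x$ in proportion to
$\gamma(\cdot,X)$. If $\theta = 0$, set $x = y = X$. Over the event that $(x,y)$
is drawn, both $\theta^+$ and $\theta^-$ integrate to $\gamma(x,y)$, so
$\E[\theta \mid x,y] = 0$.

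Announce the pair to all. The first $y$ customers buy product $1$ and the next
$t-x$ buy product $2$, all being indifferent. The remaining $x-y$ are told $q$
and buy the better product. Then $\omega_1(t) = X$. \qed
\end{proof}

Thus, for two products of equal prior mean, non-perversity and full rationality
permit exactly the same relations between quality and market share at a given
date.

Now let customer $t$ hold the estimate $v_t := \E[\theta \mid \mathcal F_t]$,
where $\mathcal F_t$ here denotes her information about quality, including the
figures. Let her buy product $1$ exactly when $v_t + b_t > 0$. The {\em bias}
$b_t$ collects all her other motives: the difference in prices, her personal
taste, and any pleasure or displeasure she takes in popularity.

\begin{corollary}
\label{prices}
Let $m = 2$ and $\E q_1 = \E q_2$. If each $b_t$ is conditionally independent of
$(q,\mathcal F_t)$ given $\omega(t-1)$, then \eqref{inference} and
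\eqref{dominance} hold at every date.
\end{corollary}

\begin{proof}
Condition throughout on $\omega(t-1)$. The function $\psi(v) := \p[b_t > -v]$ is
non-decreasing, so $v_t$ and $\psi(v_t)$ have non-negative covariance. With
$\bar v := \E v_t$ and $\bar\psi := \E\psi(v_t) \in [0,1]$,
\[
\E[q_{a_t} - q_2] = \E[v_t \psi(v_t)] \geq \bar v \bar\psi \geq \min\{0,\bar v\}.
\]
This is \eqref{nonperverse}. \qed
\end{proof}

The same proof applies if indifference is resolved at random, with a probability
that depends only on the figures and on $b_t$.

\section{Model with Delayed Figures}
\label{delaymodel}

Let $m$ be arbitrary again. We say that the figures have {\em lag} $D$ if the
information $\mathcal F_s$ of customer $s$ includes her own choice and
$\omega(\sigma_s)$, for some deterministic $\sigma_s \geq 0$ with $s - D \leq
\sigma_s \leq s-1$. The basic model has $D = 1$. If customers act in {\em rounds}
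of $D$, each seeing the figures at the start of her round, the lag is $D$.

We also allow purchases that are not optimal by themselves, as when a customer
experiments. The total {\em shortfall} is
\[
H := \sum_{s \geq 1} \eta_s, \qquad
\eta_s := \E\bigl[\max_i \E[q_i \mid \mathcal F_s] - q_{a_s}\bigr] \geq 0.
\]
For Bayesian customers $H = 0$.

To express reliance on large leads only, we consider an outsider who picks
product $i$ with probability proportional to $e^{\omega_i/L}$. She nearly
ignores leads much smaller than $L$, and follows leads much larger than $L$. Her
expected quality is
\[
S_L(t) := \E\Biggl[\frac{\sum_i q_i e^{\omega_i(t)/L}}{\sum_i e^{\omega_i(t)/L}}\Biggr].
\]
We compare it with $\bar q := \frac1m \sum_i \E q_i$, the expected quality of a
random choice. When $D = 1$ and $H = 0$, Lemma \ref{gain} gives $S_L(t) \geq
\bar q$ for every $L$.

\section{Theorems with Delayed Figures}
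\label{delaysection}

\begin{theorem}
\label{delay}
Let the figures have lag $D$, let the total shortfall be $H$, and let $L \geq
1$. For every $t$:
\begin{enumerate}
\item $S_L(t) \geq \bar q - 2Dt/L^2 - H/L$.
\item If $m = 2$, then $S_L(t) \geq \bar q - (CD + H)/L$, where $C$ is an
absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi$ be a smooth map from $\{\omega \in \mathbb R_{\geq0}^m : |\omega|
\leq t\}$ to probability vectors, with $\partial_i \varphi_k \leq 0$ for $k \neq
i$ and $\partial_i\varphi_i \leq 1/L$. Let $K_s$ bound $|q \cdot
\partial_i\partial_j \varphi(\omega)|$ over all $i,j$, all $q \in [0,1]^m$ and
all $|\omega| \leq s$. We first show that
\begin{equation}
\label{smooth}
V_\varphi(t) \geq V_\varphi(0) - D\sum_{s=1}^t K_s - H/L .
\end{equation}
Write $a = a_s$. Every point between $\omega(s-1)$ and $\omega(s)$ is within
$\ell_1$-distance $D$ of $\omega(\sigma_s)$, so
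\[
q \cdot \bigl[\varphi(\omega(s)) - \varphi(\omega(s-1))\bigr] \geq
q \cdot \partial_a\varphi(\omega(\sigma_s)) - DK_s .
\]
The first term on the right equals $\sum_{k \neq a} w_k (q_a - q_k)$, with $w_k
:= -\partial_a\varphi_k(\omega(\sigma_s))$. These weights are non-negative, are
known to customer $s$, and sum to at most $1/L$. So the term has expectation at
least $-\eta_s/L$. Summing over $s$ proves \eqref{smooth}.

1. Take $\varphi_i$ proportional to $e^{\omega_i/L}$. With $F := q \cdot
\varphi$ we have $\partial_i F = \varphi_i(q_i - F)/L$, and hence
$|\partial_i\partial_j F| \leq 2/L^2$. Now apply \eqref{smooth}.

2. Here we blur the outsider's rule more and more as we go back from date $t$.
Let $G(x) := 1/(1+e^{-x})$, and fix an even smooth probability density $h$ on
$\mathbb R$ supported in $[-1,1]$. With $\tau := t - \omega_1 - \omega_2$, put
\[
\varphi_1(\omega) := \int G\Bigl(\frac{\omega_1 - \omega_2 + \tau y}{L}\Bigr) h(y)\,dy,
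\qquad \varphi_2 := 1 - \varphi_1 .
\]
Then $V_\varphi(t) = S_L(t)$, and $V_\varphi(0) = \bar q$ by symmetry.
Differentiating in $\omega_1$ or in $\omega_2$ brings out the factor $(1-y)/L
\geq 0$ or $(-1-y)/L \leq 0$ respectively. As $0 \leq G' \leq 1/4$, the
conditions on first derivatives hold. Each second derivative of $\varphi_1$ has
the form
\[
\frac1{L^2}\int G''\Bigl(\frac{\omega_1 - \omega_2 + \tau y}{L}\Bigr) P(y)h(y)\,dy
= \frac1{\tau^2}\int G\Bigl(\frac{\omega_1 - \omega_2 + \tau y}{L}\Bigr) (Ph)''(y)\,dy,
\]
where $P(y) = (\pm1 - y)(\pm1 - y)$, and the equality, for $\tau > 0$, comes
from two integrations by parts. We may therefore take $K_s =
C_0/\max\{L,t-s\}^2$ with $C_0$ absolute. Then $\sum_s K_s \leq 4C_0/L$, and
\eqref{smooth} gives the result. \qed
\end{proof}

The theorem applies to repeat customers who act in rounds and learn from
experience, as in \cite{BL}, even if they plan ahead.

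\begin{corollary}
\label{patient}
Let $n$ customers each buy one unit per round, and be satisfied by product $i$
with probability $q_i$. Each knows her own history and the figures at the start
of the round, and maximizes her expected number of satisfactions, discounted by
$\delta \in (0,1)$ per round. In every Nash equilibrium the bounds of Theorem
\ref{delay} hold with $D = n$ and $H \leq n\delta/(1-\delta)$.
\end{corollary}

\begin{proof}
We use a standard bound on experimentation (see Rosenberg et al.\ \cite{RSV}).
Fix a customer. Let $r_j$ be the expected quality of her $j$'th purchase, and
$Y_j := (1-\delta)\sum_{l \geq j}\delta^{l-j} r_l \in [0,1]$. She could switch
forever, in round $j$, to the product that then has the highest posterior mean.
This is not profitable, so her shortfall in that round is at most $Y_j - r_j =
\frac{\delta}{1-\delta}(Y_{j+1} - Y_j)$. These terms telescope. \qed
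\end{proof}

For Bayesian customers, the loss in Theorem \ref{delay} vanishes when $L \gg D$
for two products, and when $L \gg \sqrt{Dt}$ in general. Both scales are
necessary. With two products, misleading figures send customers to the trailing
product, which repairs them. A third product can draw the customers away before
the repair is made, so that small distortions accumulate.

\begin{theorem}
\label{sharp}
There are markets of Bayesian customers acting in rounds of $D$, with $\E q_i =
1/2$ for all $i$, that have the following properties.
\begin{enumerate}
\item For $m = 2$, any $D$ divisible by $6$ and any given positive multiple $t$
of $D$: $B(t) = 1/3$, and $S_L(t) \leq 5/12$ for all $L \leq D/6$.
\item For $m = 3$, any even $D$ and $t = 32K^2D$ with any given integer $K \geq
1$: $B(t) = 7/16$, and $S_L(t) \leq 15/32$ for all $L \leq \sqrt{Dt}/12$.
\end{enumerate}
\end{theorem}

\begin{proof}
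In both markets $(q_1,q_2)$ is $(1,0)$ or $(0,1)$ with equal probabilities, and
$\theta := q_1 - q_2$. A customer sees only the figures at the start of her
round and a private recommendation. We check that following it is optimal.

1. In every round but the last, a fixed half of the customers is sent to each
product. The customers of the last round form three equal groups. With
probability $1/3$ all groups are sent to the better product. Otherwise one
random group is, and the other two are sent to the worse product. In either
state a recommendation of this round is right with probability $5/9$, so it is
followed. With probability $2/3$ the worse product ends ahead by $D/3$. Hence
$B(t) = 1/3$ and $S_L(t) \leq \frac13 + \frac23 G(-2) < \frac5{12}$, where $G$
is the logistic function as above.

2. Let $q_3$ be an independent fair bit. There are four equally likely {\em
classes} $(\theta,q_3)$. Call $x := (\omega_1 - \omega_2)/D$ the {\em position}.
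In the first $24K^2$ rounds only products $1$ and $2$ are recommended,
independently of $q$, so all customers are indifferent. We use these rounds to
give the position the following law $\lambda$: mass $1/2$ at $K$, plus mass
$1/2$ spread uniformly over the integers strictly between $-K$ and $3K$. The
uniform part gives each of these integers at least $1/(8K)$.

In each of the remaining $8K^2$ rounds the market is either {\em open}, as it is
initially, or {\em closed}. A closed market stays closed and sends everybody to
product $3$. An open market either {\em steps} or {\em holds}. In a step, a
fresh fair coin sends all $D$ customers to product $1$ or all to product $2$, so
that $x$ changes by $\pm 1$. In a hold, two fixed halves are sent one to product
$1$ and one to product $2$, a fresh fair coin deciding which, and $x$ does not
change. In both cases an individual's recommendation is a fair coin, independent
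of $q$ and of the past.

The classes behave as follows, with masses measured conditionally on the class.
\begin{itemize}
\item When $q_3 = 0$, the market always holds and never closes.
\item In class $(1,1)$, open mass $f(x) := (2K - |x-K|)^+/(16K^2)$ steps from
each position $x$, and the rest holds. Mass that arrives at $-K$ or $3K$ is
closed at the end of the round.
\item In class $(-1,1)$, the open market always holds. At the end of each round,
open mass $1/(16K^2)$ at position $K$ is closed.
\end{itemize}
In class $(1,1)$, a round changes the mass at $x$ by $\frac12 f(x-1) + \frac12
f(x+1) - f(x)$. This is $-1/(16K^2)$ at $K$, is $1/(32K^2)$ at $-K$ and at $3K$,
and is zero elsewhere. Thus in both classes with $q_3 = 1$, the open mass after
$j \leq 8K^2$ rounds is $\lambda$ less an atom of size $j/(16K^2) \leq 1/2$ at
$K$. Since $f \leq 1/(8K)$, the prescribed moves are always feasible.

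A customer who is sent to product $3$ knows that $q_3 = 1$, and complies. One
who is sent to product $1$ or $2$ knows only the position and that the market is
open. Given this, the two values of $\theta$ are equally likely and $q_3 = 1$
has probability at most $1/2$, so she complies as well.

The final position has law $\lambda$ in every class except $(1,1)$. In that
class mass $1/2$ has moved from $K$, in equal parts, to $-K$ and $3K$. Let
$\chi$ be an odd function with values in $[-1,1]$. An outsider who picks product
$1$ with probability $(1+\chi(x))/2$, and product $2$ otherwise, gets
\begin{equation}
\label{oddvalue}
\frac12 + \frac12\E[\theta\chi(x)] = \frac12 + \frac{\chi(3K) - 3\chi(K)}{32}.
\end{equation}
Product $3$ has at most $8K^2D$ sales and the best-seller has at least $12K^2D$.
So taking $\chi$ to be the sign function gives $B(t) = 7/16$.

Finally let $L \leq \sqrt{Dt}/12 \leq KD/2$. The outsider who defines $S_L$
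picks product $3$ with probability at most $e^{-4K^2D/L} \leq e^{-8}$, and
otherwise uses $\chi(x) = \tanh(xD/2L)$. Here $\chi(K) \geq \tanh 1 > 3/4$, so
\eqref{oddvalue} gives $S_L(t) \leq \frac12 - \frac5{128} + e^{-8} <
\frac{15}{32}$. \qed
\end{proof}

\section{Discussion and Conclusion}
\label{conclusion}

Publishing sales figures invites herding, and herding can waste information. Our
results show what publication gives in return. Among Bayesian customers who see
current figures, no arrangement of private information can make the best-seller
worse than average, or make it deteriorate with time. By Theorem \ref{sharp},
this guarantee is lost with three products as soon as customers act two at a
time.

The assumption needed for two products is far weaker than the one we used for
three or more. The following example shows that Theorem \ref{two} does not
extend.

\begin{example}
One of three products, chosen uniformly, has quality $1$ and the others have
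quality $0$. We list figures in decreasing order. The first customer buys at
random and the next two buy the leader. The fourth knows the truth. With
probability $1/3$ the figures are now $(4,0,0)$ and the leader is good.
Otherwise they are $(3,1,0)$ and the leader is bad. The next four customers
respond only to the figures, for instance through prices, and move them along
\begin{gather*}
(4,0,0) \to (4,1,0) \to (4,2,0) \to (4,3,0) \to (4,4,0), \\
(3,1,0) \to (3,1,1) \to (4,1,1) \to (5,1,1) \to (6,1,1).
\end{gather*}
All customers satisfy \eqref{nonperverse}, yet $B(8) = 1/6$, half the average
quality.
\end{example}

Our conclusions concern expected quality. With more than two quality levels they
cannot in general be turned into statements about which product is more often
better. Already a single Bayesian customer may choose a product that is usually
slightly worse and occasionally much better. Nor does Theorem \ref{main} say
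that the best-seller is better than the runner-up. After four sales in the
example above the market is still rational, and their expected qualities are
$1/3$ and $2/3$.

Several questions remain. We do not know the true exponent in Theorem
\ref{speed}, even for the uniform signals of Example \ref{tails}. Corollary
\ref{prices} does not cover sellers who know their quality and signal it through
prices. Finally, many charts publish ranks without figures, so that a customer
cannot tell whether her purchase will alter them. It would be interesting to
know under what conditions on private signals such a chart still improves with
every sale.

\end{document}
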